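# The Golden Ratio Threshold for Newton's Method on Non-smooth Under-determined Systems with a Smooth Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the uniformity hypothesis can be relaxed in Pinta's theorem on the pseudo-inverse Newton method for $n$ non-smooth equations in $m>n$ unknowns. The solution set is assumed to be locally a $\mathcal C^1$ manifold of dimension $m-n$. Let $M$ be the constant of uniform weak Newton differentiability and $\Omega$ a bound on the pseudo-inverses. The known theorem needs $M=0$. We prove that pointwise Newton differentiability gives local Q-super-linear convergence whenever
$$M\Omega<\theta_*:=\sqrt{(\sqrt5-1)/2}=0.786\ldots,$$
and that in no dimension can this constant be increased. Just beyond it, a strongly semi-smooth map $\mathbb R^4\to\mathbb R^2$ with full rank Clarke Jacobians has stable two-cycles accumulating at a zero. Without pointwise Newton differentiability, the exact worst-case contraction factor for $n\ge2$ and $M\Omega<1$ is $M\Omega\sqrt{1+M^2\Omega^2}$. This disproves the claim that $M\Omega<1$ suffices for linear convergence. For $n\ge 2$, damping raises the threshold for linear convergence to exactly $\sqrt3/2$.

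***Keywords:*** Newton's Method, Under-determined Systems, Newton Differentiability, Sharp Constants

## 1 Introduction

We consider an equation $G(x)=0$, with $G:\mathbb R^m\to\mathbb R^n$ and $m>n$, and the iteration
$$x^{k+1}=x^k-(H^k)^+G(x^k),\qquad H^k\in\mathcal HG(x^k),\tag{1}$$
where $\mathcal HG$ is a Newton differential. For smooth maps this method is classical [1, 11].

Pinta [9, Theorem 3.9] proved that the distance from the iterates to the zero set $\mathcal Z$ decreases super-linearly. His main hypothesis is that the linearization error is $o(\|x-z\|)$ *uniformly* in $z\in\mathcal Z$. He also assumes a Lipschitz projection onto $\mathcal Z$ and a geometric compatibility condition. Remark 3.11 of [9] asserts that an error of size $M\|x-z\|$ still gives linear convergence if $M\Omega<1$, where $\|H^+\|\le\Omega$.

Uniformity can fail even for piecewise linear maps, so we ask how large $M\Omega$ may be. For square systems, pointwise Newton differentiability gives super-linear convergence with no restriction on $M$ [7, 10]. Without it, $M\Omega<1$ gives linear convergence. Neither statement carries over to under-determined systems.

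Our contribution is the exact answer when $\mathcal Z$ is a $\mathcal C^1$ manifold of dimension $m-n$. In the table, "pointwise" means that $G$ is also pointwise Newton differentiable at its zeros. Each local guarantee holds when $M\Omega$ is below the stated threshold, and fails for some system under any larger bound.

| Guarantee | Setting | Threshold |
|---|---|---|
| Q-super-linear convergence | pointwise, all $m>n\ge1$ | $\theta_*$ |
| Convergence | pointwise, $\min\{n,m-n\}\ge2$ | $\theta_*$ |
| Convergence | pointwise, $\min\{n,m-n\}=1$ | $1$ |
| Linear convergence | $n\ge2$ | $\theta_*$ |
| Linear convergence with suitable damping | $n\ge2$ | $\sqrt3/2$ |

The positive results need neither geometric compatibility nor a Lipschitz projection.

Apart from [9], the closest work is that of Charisopoulos and Davis [3]. They obtain super-linear convergence to non-isolated solutions with a bundle method, under a uniform semi-smoothness condition. They also note that Polyak's method remains linearly convergent when the uniform error constant is below half the sharpness constant. Earlier methods for non-smooth under-determined equations linearize only a smooth part [5] or use outer inverses [4]. We are not aware of an earlier sharp threshold for (1) in the under-determined case.

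Our examples borrow two ideas. Newton cycles accumulating at a zero go back to Kummer [7], and maps whose derivative turns slowly on a logarithmic scale go back to John [6].

### 1.1 Notation, Definitions and Basic Properties

Vector norms are Euclidean and matrix norms are operator norms. We write $\mathcal Z=G^{-1}(0)$, $d(x)=\operatorname{dist}(x,\mathcal Z)$ and
$$\gamma(\theta)=\theta\sqrt{1+\theta^2}.$$
Thus $\gamma(\theta)<1$ exactly when $\theta<\theta_*$, and $\theta_*^2+\theta_*^4=1$.

For a surjective $H\in\mathbb R^{n\times m}$, let $H^+=H^T(HH^T)^{-1}$ and
$$\mathcal A(x,H)=\{y\mid G(x)+H(y-x)=0\}.$$
The *Newton step* $x-H^+G(x)$ is the projection of $x$ onto $\mathcal A(x,H)$. For every $z$,
$$\operatorname{dist}(z,\mathcal A(x,H))=\|H^+(G(x)-H(x-z))\|.\tag{2}$$
A *Newton sequence* is any sequence satisfying (1). It stays constant once it reaches $\mathcal Z$.

We use the CS decomposition [8] in the following form.

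**Proposition 1.1.** Let $T,K$ be $N$-dimensional subspaces of $\mathbb R^{2N}$. There are orthonormal bases $(t_i)$ of $T$ and $(\nu_i)$ of $T^\perp$, and numbers $c_i,s_i\ge0$ with $c_i^2+s_i^2=1$, such that
$$k_i=c_it_i+s_i\nu_i,\qquad \omega_i=c_i\nu_i-s_it_i$$
are orthonormal bases of $K$ and $K^\perp$, respectively.

## 2 Newton Differentiability

Let $G$ be continuous and let $\mathcal HG:\mathbb R^m\rightrightarrows\mathbb R^{n\times m}$ have non-empty values. The following notions are those of [9], specialized to zeros of $G$.

**Definition 2.1 (Newton Differentiability).** The map $G$ is *pointwise Newton differentiable* at $z\in\mathcal Z$ if
$$\sup_{H\in\mathcal HG(x)}\|G(x)-H(x-z)\|=o(\|x-z\|)\quad\text{as }x\to z.$$
It is *uniformly weakly Newton differentiable in $U$ with constant $M$* if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\|G(x)-H(x-z)\|\le(M+\varepsilon)\|x-z\|$$
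whenever $x\in U\setminus\mathcal Z$, $H\in\mathcal HG(x)$, $z\in\mathcal Z\cap U$ and $\|x-z\|\le\delta$.

The uniform Newton differentiability of [9] corresponds to $M=0$. We impose no bound at points $x\in\mathcal Z$, since the iteration stops there.

**Assumption 2.2.** A point $\bar x\in\mathcal Z$ has an open neighborhood $U$ such that:

1. $\mathcal Z\cap U$ is an embedded $\mathcal C^1$ manifold of dimension $m-n$;
2. every $H\in\mathcal HG(x)$ with $x\in U\setminus\mathcal Z$ is surjective and satisfies $\|H^+\|\le\Omega$;
3. $G$ is uniformly weakly Newton differentiable in $U$ with constant $M$.

### 2.1 Examples

**Example 2.3.** Let $G(t,w)=t+\frac12\operatorname{median}(-w,t,w)$, with the Clarke Jacobian. Then $\mathcal Z=\{t=0\}$, and we can take $\Omega=1$.

The linearization error at $z=(0,\zeta)$ vanishes if $|t|<|w|$. Otherwise it is at most $|\zeta|/2\le\|x-z\|/\sqrt2$. Hence $M=1/\sqrt2<\theta_*$ is admissible, and Theorem 3.4 below applies.

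The theorem of [9] does not apply. For $x=(2s,s)$ and $z=(0,s)$ with $s>0$, the error equals $\|x-z\|/4$.

**Example 2.4.** The dimension in Assumption 2.2(1) matters. On $\mathbb R^2$ let $G(x)=\theta\|x\|$, and let $H(x)$ be a unit row vector orthogonal to $x$. Then $\mathcal Z=\{0\}$ and $M\Omega=\theta$. Every Newton step multiplies $\|x\|$ by $\sqrt{1+\theta^2}$, however small $\theta>0$ is.

## 3 Under-determined Problems

After magnification near a zero, $\mathcal Z$ becomes a linear subspace. We first analyze one step in this flat model and then transfer the estimates to (1).

**Lemma 3.1 (Flat Model).** Let $T,K$ be subspaces of equal dimension, $\mathcal A$ a translate of $K$, $x\notin T$ and $y=\operatorname{proj}_{\mathcal A}x$. Suppose that $0\le\theta<1$ and
$$\operatorname{dist}(z,\mathcal A)\le\theta\|x-z\|\qquad\text{for all }z\in T.\tag{3}$$
Then:

- (a) $\operatorname{dist}(h,T)\le\theta\|h\|$ for all $h\in K$;
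- (b) $\operatorname{dist}(y,T)\le\gamma(\theta)\operatorname{dist}(x,T)$;
- (c) $\langle x-\operatorname{proj}_Tx,\,x-y\rangle\ge(\frac34-\theta^2)\operatorname{dist}(x,T)^2$.

If also $0\in\mathcal A$, then:

- (d) $y=0$ implies $\operatorname{dist}(x,T)\ge\|x\|/\sqrt{1+\theta^2}$;
- (e) $\|x\|\operatorname{dist}(y,T)\le\gamma(\theta)\,\|y\|\operatorname{dist}(x,T)$.

If $T\cup\mathcal A$ lies in a subspace of dimension $\dim T+1$, then $\gamma(\theta)$ can be replaced by $\theta$ in (b) and (e).

*Proof.* Adding a new orthogonal direction to both $T$ and $\mathcal A$, or to neither, preserves the hypotheses and the conclusions. We may therefore use Proposition 1.1.

Letting $z$ tend to infinity along $t_i$ in (3) gives $s_i\le\theta$, which proves (a). The other conclusions persist when we pass to a limit in $\theta$. So, after increasing $\theta$ slightly, we may assume that
$$u_i:=s_i^2<q:=\theta^2\quad\text{for all }i.$$

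Scale so that $\operatorname{dist}(x,T)=1$. Write
$$x=w+\sum v_i\nu_i,\qquad w=\sum w_it_i,\qquad \mathcal A=w+\sum b_i\omega_i+K,$$
where $\sum v_i^2=1$. For $z=w+\sum z_it_i$, inequality (3) reads
$$\sum(b_i+s_iz_i)^2\le q\Big(1+\sum z_i^2\Big).$$
The choice $z_i=s_ib_i/(q-u_i)$ gives
$$\sum\frac{b_i^2}{q-u_i}\le1.\tag{4}$$
Moreover, $y=w+\sum(s_iv_ik_i+b_i\omega_i)$. Hence
$$\operatorname{dist}(y,T)^2=\sum(c_ib_i+u_iv_i)^2,\qquad x-y=\sum(c_iv_i-b_i)\omega_i.$$

*Proof of (b).* By the Cauchy–Schwarz inequality,
$$(c_ib_i+u_iv_i)^2\le\Big(\frac{q\,b_i^2}{q-u_i}+q^2v_i^2\Big)\Big(\frac{(1-u_i)(q-u_i)}{q}+\frac{u_i^2}{q^2}\Big).$$
The last factor is at most $(1-u_i/q)+u_i/q=1$. Summing and using (4) gives $\operatorname{dist}(y,T)^2\le q+q^2$.

*Proof of (c).* The inner product equals $\sum c_iv_i(c_iv_i-b_i)$. We have
$$c_iv_ib_i\le c_i^2(q-u_i)v_i^2+\frac{b_i^2}{4(q-u_i)},\qquad c_i^2(1-q+u_i)=1-q+u_i(q-u_i)\ge1-q.$$
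By (4), the inner product is at least $1-q-\frac14$.

From now on assume $0\in\mathcal A$, and put $X=\|x\|^2=1+\|w\|^2$.

*Proof of (d).* If $y=0$, then $x\perp K$. There is nothing to prove if $w=0$. Otherwise take $z=Xw/\|w\|^2$. Then
$$\operatorname{dist}(z,K)\ge\frac{\langle z,x\rangle}{\|x\|}=\|x\|,\qquad \|x-z\|=\frac{\|x\|}{\|w\|}.$$
Thus (3) gives $\|w\|\le\theta$, that is, $X\le1+\theta^2$.

*Proof of (e).* Now $b_i=s_iw_i$ and $y=\sum p_ik_i$, with $p_i=c_iw_i+s_iv_i$. Setting $L(u)=Xu-q(1+q)$, we must prove
$$\sum L(u_i)p_i^2\le0.$$
If $X\le1+q$, every term is non-positive. Otherwise $D:=X-q>1$, and we define
$$\kappa=\frac{q(D-1)}D,\qquad g=qD\kappa,$$
$$f(u)=\kappa\,\frac{L(u)+q^2u}{q-u}=\kappa\Big[(D-1+q^2)\frac u{q-u}-(1+q)\Big].$$
We claim that for $0\le u<q$ the quadratic form
$$(\xi,\eta)\mapsto f(u)\xi^2+g\eta^2-L(u)\big(\sqrt{1-u}\,\xi+\sqrt u\,\eta\big)^2\tag{5}$$
is positive semi-definite.

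Put $h=Xu-q$, so that $L=h-q^2$. The coefficient of $\eta^2$ in (5) is
$$g-uL=(q-u)(h+qD).$$
It is positive because $h+qD=Xu+q(D-1)$. The determinant of (5) is
$$
\begin{aligned}
f\cdot(g-uL)-(1-u)gL
&=\kappa\big[(h-q^2(1-u))(h+qD)-qD(1-u)(h-q^2)\big]\\
&=\kappa\big[h^2+qh((D+q)u-q)\big]\\
&=\kappa(1+q)h^2\ge0.
\end{aligned}
$$
This proves the claim.

Apply the claim to each $(\xi,\eta)=(w_i,v_i)$ and sum. Inequality (4) now says $\sum u_iw_i^2/(q-u_i)\le1$, and $\|w\|^2=D+q-1$. Therefore
$$\sum L(u_i)p_i^2\le\kappa\big[(D-1+q^2)-(1+q)(D+q-1)+qD\big]=0.$$

*The last assertion.* Under the additional hypothesis, at most one $s_i$, say $s_1$, is non-zero.

For (b), if $s_1=0$, then (4) gives $\operatorname{dist}(y,T)\le\theta$. If $s_1>0$, the common subspace is $T+\mathbb R\nu_1$, so $b_i=0$ for $i>1$. Then
$$\operatorname{dist}(y,T)\le\sqrt{(1-u_1)(q-u_1)}+u_1\le\theta,$$
because $(\theta-u)^2-(1-u)(q-u)=u(1-\theta)^2$.

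For (e), inequality (4) gives $u_1(1+w_1^2)\le q$. Also $p_1^2\le1+w_1^2$, and $p_i=w_i$ for $i>1$. Hence
$$Xu_1p_1^2=u_1(1+w_1^2)p_1^2+u_1p_1^2\sum_{i>1}w_i^2\le q\sum p_i^2.\qquad\square$$

**Lemma 3.2 (Magnification).** Let Assumption 2.2 hold and put $\theta=M\Omega$. Suppose that $x_j\notin\mathcal Z$ and $z_j\in\mathcal Z$ both converge to $\bar z\in\mathcal Z\cap U$. Let $T$ be the tangent space at $\bar z$, let $r_j=\|x_j-z_j\|$, and let $y_j$ be the Newton step from $x_j$ with $H_j\in\mathcal HG(x_j)$. Along a subsequence,
$$\frac{x_j-z_j}{r_j}\to x,\qquad \frac{y_j-z_j}{r_j}\to y,\qquad \ker H_j\to K.$$
For $\mathcal A=y+K$ we have $y=\operatorname{proj}_{\mathcal A}x$, and (3) holds. Furthermore,
$$d(x_j)/r_j\to\operatorname{dist}(x,T),\qquad d(y_j)/r_j\to\operatorname{dist}(y,T).$$

*Proof.* Near $\bar z$, the set $\mathcal Z$ is the graph over $T$ of a $\mathcal C^1$ map whose derivative vanishes at the base point. Consequently,
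$$d(z_j+r_jp_j)/r_j\to\operatorname{dist}(p,T)\quad\text{whenever }p_j\to p.\tag{6}$$

By (2) and Assumption 2.2,
$$\|y_j-x_j\|\le r_j+\operatorname{dist}(z_j,\mathcal A(x_j,H_j))\le(1+\theta+o(1))r_j.\tag{7}$$
The three limits therefore exist along a subsequence. The relation $x_j-y_j\perp\ker H_j$ passes to the limit, so $y=\operatorname{proj}_{\mathcal A}x$.

Given $z\in T$, use (6) to choose $\zeta_j\in\mathcal Z$ with $(\zeta_j-z_j)/r_j\to z$. Then
$$\operatorname{dist}(\zeta_j,\mathcal A(x_j,H_j))\le(\theta+o(1))\|x_j-\zeta_j\|.$$
Dividing by $r_j$ gives (3) in the limit. The last assertion follows from (6). $\square$

**Theorem 3.3 (Linear Convergence).** Let Assumption 2.2 hold with $\theta=M\Omega<1$. Put $\beta=\theta$ if $n=1$, or if $m-n=1$ and $G$ is pointwise Newton differentiable at $\bar x$. Otherwise put $\beta=\gamma(\theta)$.

For every $\alpha>\beta$, each Newton step $y$ from a point $x$ sufficiently near $\bar x$ satisfies
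$$\|y-x\|\le2d(x),\qquad d(y)\le\alpha\,d(x).\tag{8}$$
If $\alpha<1$, every Newton sequence starting sufficiently near $\bar x$ converges to some $x^*\in\mathcal Z\cap U$, and
$$d(x^k)\le\|x^k-x^*\|\le\frac{2}{1-\alpha}\,d(x^k).\tag{9}$$

*Proof.* The first inequality in (8) follows as in (7), using a nearest zero.

Suppose that the second fails along $x_j\to\bar x$. Apply Lemma 3.2 with $z_j$ a nearest zero to $x_j$. The limit satisfies $\operatorname{dist}(x,T)=1$ and $\operatorname{dist}(y,T)\ge\alpha$. This contradicts Lemma 3.1(b) if $\beta=\gamma(\theta)$, and the last assertion of that lemma if $n=1$.

In the remaining case $T$ and $\mathcal A$ are lines, and it suffices to show that they are coplanar. Put $p_j=(\bar x-z_j)/r_j$. By pointwise Newton differentiability, the distance from $p_j$ to $(\mathcal A(x_j,H_j)-z_j)/r_j$ is $o(1+\|p_j\|)$. If $(p_j)$ has a cluster point, that point lies in $T\cap\mathcal A$. Otherwise every cluster point of $p_j/\|p_j\|$ lies in $T\cap K$, so $T=K$. In both cases the lines are coplanar.

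Finally, let $\alpha<1$. As long as (8) applies, the total length of the steps is at most $2d(x^0)/(1-\alpha)$. If $x^0$ is close enough to $\bar x$, the sequence therefore never leaves the region where (8) holds. It converges to a zero, and summing the steps from index $k$ gives (9). $\square$

The next theorem is the main positive result. Up to a constant, it gives (1) the error bound that the square method has.

**Theorem 3.4 (Super-linear Convergence without Uniformity).** Let Assumption 2.2 hold with $M\Omega<\theta_*$. Let $G$ be pointwise Newton differentiable at each point of $\mathcal Z\cap U$. Then every Newton sequence starting sufficiently near $\bar x$ converges to a zero $x^*$, and for all large $k$,
$$\|x^{k+1}-x^*\|\le C\,\|G(x^k)-H^k(x^k-x^*)\|,\tag{10}$$
where $C$ depends only on $M$ and $\Omega$. In particular, $\|x^k-x^*\|$ and $d(x^k)$ tend to zero Q-super-linearly.

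*Proof.* Put $\theta=M\Omega$. Since $\gamma(\theta)<1$, we can fix $\alpha$ and $\sigma$ with
$$\gamma(\theta)<\alpha<1,\qquad \theta<\sigma<(1+\theta^2)^{-1/2}.$$
Theorem 3.3 gives the limit $x^*$. We may assume that no iterate is a zero. Let $T$ be the tangent space at $x^*$, and set
$$r_k=\|x^k-x^*\|,\qquad \tau_k=\frac{d(x^k)}{r_k},\qquad \varepsilon_k=\operatorname{dist}(x^*,\mathcal A(x^k,H^k)).$$
By (9), $\tau_k\ge\tau_{\min}:=(1-\alpha)/2$. By (2) and pointwise Newton differentiability, $\varepsilon_k=o(r_k)$. Thus every limit given by Lemma 3.2 along this sequence, with $z_j=x^*$, has $\|x\|=1$, $x\notin T$ and $0\in\mathcal A$.

We claim that for all large $k$,
$$\tau_k\le\sigma\quad\Longrightarrow\quad\tau_{k+1}\le\alpha\tau_k.\tag{11}$$
If not, magnify along indices that violate (11). The limit has $\tau:=\operatorname{dist}(x,T)\in[\tau_{\min},\sigma]$. Lemma 3.1(d) gives $y\ne0$. Along the subsequence, Lemma 3.1(e) then gives
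$$\tau_{k+1}\to\frac{\operatorname{dist}(y,T)}{\|y\|}\le\gamma(\theta)\tau<\alpha\tau,$$
a contradiction.

If $\tau_k\le\sigma$ held at one large index, (11) would force $\tau_k\to0$. This contradicts $\tau_k\ge\tau_{\min}$. Hence $\tau_k>\sigma$ for all large $k$.

The vector $x^{k+1}-x^*$ has distance $\varepsilon_k$ from $\ker H^k$. Lemma 3.1(a) applies to every cluster point of these kernels. Since $T$ is tangent to $\mathcal Z$ at $x^*$, we obtain
$$\sigma r_{k+1}<d(x^{k+1})\le(\theta+o(1))r_{k+1}+\varepsilon_k.$$
Thus $r_{k+1}\le2\varepsilon_k/(\sigma-\theta)$ for large $k$, and (2) gives (10). The right-hand side of (10) is $o(r_k)$, and (9) transfers the rate to $d(x^k)$. $\square$

By (10), convergence is Q-quadratic if the linearization error at $x^*$ is $O(\|x-x^*\|^2)$. It is finite if that error vanishes near $x^*$, as it does for a piecewise affine map with its Clarke Jacobian.

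**Theorem 3.5 (One Equation or One Degree of Freedom).** Suppose that $\min\{n,m-n\}=1$. Under the hypotheses of Theorem 3.4, with $M\Omega<\theta_*$ weakened to $M\Omega<1$, every Newton sequence starting sufficiently near $\bar x$ converges to a zero $x^*$. Moreover,
$$\|x^{k+p}-x^*\|=o(\|x^k-x^*\|)$$
for an integer $p$ depending only on $M\Omega$.

*Proof.* Fix $\alpha\in(M\Omega,1)$, apply Theorem 3.3, and keep the notation of the previous proof. Each magnified limit has $0\in\mathcal A$ and $\dim(T+K)\le\dim T+1$. So Lemma 3.1(e) holds with the factor $M\Omega$.

Fix $\eta>0$. The argument for (11) shows that for large $k$, either $r_{k+1}\le\eta r_k$ or $\tau_{k+1}\le\alpha\tau_k$. Choose $p$ with $\alpha^p<\tau_{\min}$. The second alternative cannot hold $p$ times in a row. Also $r_{k+1}\le r_k+\varepsilon_k\le2r_k$ for large $k$. Hence $r_{k+p}\le2^{p-1}\eta r_k$ eventually, and $\eta$ was arbitrary. $\square$

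**Proposition 3.6 (Damping).** Let Assumption 2.2 hold with $\theta=M\Omega<\sqrt3/2$, and let $0<\lambda<(\frac34-\theta^2)/2$. Every sequence
$$x^{k+1}=x^k-\lambda(H^k)^+G(x^k),\qquad H^k\in\mathcal HG(x^k),$$
starting sufficiently near $\bar x$ converges to a zero, and $d(x^k)$ decreases Q-linearly.

*Proof.* In the flat model with $\operatorname{dist}(x,T)=1$, we have $\|x-y\|\le2$. Lemma 3.1(c) gives
$$\operatorname{dist}(x-\lambda(x-y),T)^2\le1-2\lambda(\tfrac34-\theta^2)+4\lambda^2<1.$$
Using (6) for the damped point, the magnification and summation arguments of Theorem 3.3 apply unchanged. $\square$

## 4 Sharpness of the Constants

We give each example in small dimensions. Larger systems are obtained by adding equations $x_j=0$ in new unknowns, and further unknowns on which $G$ does not depend. This preserves $M$, any bound $\Omega\ge1$, pointwise Newton differentiability and the evolution of the original coordinates.

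### 4.1 The Linear Rate

On $\mathbb R^3=\mathbb R^2\times\mathbb R$, let $J(v,w)=v$ and $a=(1,0,0)$. For $0\le s<1$ and $c=\sqrt{1-s^2}$, define
$$H_s=\begin{pmatrix}c^2&-s&-sc\\ sc&c&-s^2\end{pmatrix}.$$
The rows of $H_s$ are orthonormal, and $H_0=J$. For $z=(0,0,w)$,
$$Ja-H_s(a-z)=s\begin{pmatrix}s-cw\\-c-sw\end{pmatrix}.$$
Consequently,
$$\|Ja-H_s(a-z)\|=s\|a-z\|,\qquad a-H_s^+Ja=(s^2,s,sc).\tag{12}$$

**Proposition 4.1 (Exactness of the Linear Rate).** For each $\theta\in(0,1)$, the linear map $G=J$ has a Newton differential with $M=\theta$ and $\Omega=1$ for which every Newton step multiplies $d(x)$ by exactly $\gamma(\theta)$.

*Proof.* Write $x\notin\mathcal Z$ as $(rR(1,0)^T,w)$, with $r>0$ and $R\in SO(2)$. Set
$$\mathcal HG(x)=\{RH_\theta\operatorname{diag}(R^{-1},1)\}.$$
On $\mathcal Z$, set $\mathcal HG=\{J\}$. Rotations about $\mathcal Z$, dilations and translations along $\mathcal Z$ reduce all assertions to (12). $\square$

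**Remark 4.2.** For $\theta_*\le\theta<1$, no Newton sequence starting outside $\mathcal Z$ approaches $\mathcal Z$. This contradicts [9, Remark 3.11], because the other hypotheses of that remark hold. Indeed, $G$ and $\operatorname{proj}_{\mathcal Z}$ are $1$-Lipschitz. The left $2\times2$ block of $H_\theta$ has singular values $1$ and $\sqrt{1-\theta^2}$. So for a Newton step $y$ and $\hat y=\operatorname{proj}_{\mathcal Z}y$,
$$\operatorname{dist}(\hat y,\mathcal A(x,H))=\|H(y-\hat y)\|\ge\sqrt{1-\theta^2}\,\|y-\hat y\|.$$
This is geometric compatibility with $P=(1-\theta^2)^{-1/2}$.

**Proposition 4.3 (Limit of Damping).** The map $G=J/2$ has a Newton differential with $M=\sqrt3/2$ and $\Omega=1$ such that
$$d(x-\lambda H^+G(x))\ge d(x)$$
for all $x$, all $H\in\mathcal HG(x)$ and all $\lambda\in\mathbb R$.

*Proof.* Let $\theta=\sqrt3/2$ and $c=1/2$. Consider the line
$$\mathcal L=\{x\mid Ja+H_\theta(x-a)=0\}=\{x\mid x_2=\theta,\ cx_1=\theta x_3\}$$
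and the point $b=(\sqrt{2/3},1/\sqrt3,0)$. Since $\|b-z\|=\|a-z\|$ on $\mathcal Z$, (12) gives $\operatorname{dist}(z,\mathcal L)=\theta\|b-z\|$ for $z\in\mathcal Z$. For $y=\operatorname{proj}_{\mathcal L}b$,
$$b-y=\tfrac1{\sqrt6}(c,0,-\theta)-\tfrac1{2\sqrt3}(0,1,0).$$
Hence $\|b-y\|=\frac12=\|G(b)\|$ and $\langle b,b-y\rangle=0$.

Choose $H$ with orthonormal rows, kernel parallel to $\mathcal L$, and $H(b-y)=G(b)$. Then $\mathcal A(b,H)=\mathcal L$. Extend this choice by symmetry as in Proposition 4.1. The constants are as stated, and every Newton direction is orthogonal to $x-\operatorname{proj}_{\mathcal Z}x$. No step along it can decrease $d$. $\square$

### 4.2 Semi-smooth Systems

The preceding differentials are not derivatives of $G$. We now show that the threshold is also sharp for the true Jacobian of a semi-smooth map. A Lipschitz map with $G(0)=0$ is *strongly semi-smooth* at $0$ if it is directionally differentiable there and $G(x)-Hx=O(\|x\|^2)$ uniformly over $H$ in the Clarke Jacobian $\partial^CG(x)$.

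**Theorem 4.4 (Cycles beyond the Threshold).** There is a Lipschitz map $G:\mathbb R^4\to\mathbb R^2$, with $\mathcal HG=\partial^CG$, such that:

1. $\mathcal Z$ is a two-dimensional subspace and all Clarke Jacobians have full rank;
2. $G$ is $\mathcal C^\infty$ away from $0$, and is differentiable and strongly semi-smooth at $0$;
3. for each $\varepsilon>0$, Assumption 2.2 holds at $0$ with $M\Omega\le\theta_*+\varepsilon$;
4. every neighborhood of $0$ contains a Newton two-cycle, and a non-empty open set of starting points whose Newton sequences stay bounded away from $\mathcal Z$.

There is also a map $\mathbb R^2\to\mathbb R$ with these properties, with $\mathcal Z$ a line and $\theta_*$ replaced by $1$.

*Proof.* Let $\theta=\theta_*$, so that $\sqrt{1-\theta^2}=\theta^2$. Append a zero fourth column to $J$ and $H_s$, and a zero fourth coordinate to $a$. Put $Z=\ker J$. By (12),
$$\|Ja-H_s(a-z)\|\le\theta\|a-z\|\qquad(0\le s\le\theta,\ z\in Z).\tag{13}$$
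The point $a'=a-H_\theta^+Ja=(\theta^2,\theta,\theta^3,0)$ has distance $1$ from $Z$, as does $a$.

Let $S$ be the reflection of $\mathbb R^2$ exchanging $Ja$ and $Ja'$. The isometric involution
$$\Sigma(v,w_1,w_2)=(Sv,\theta^3-w_1,w_2)$$
exchanges $a$ and $a'$, preserves $Z$, and satisfies $J\Sigma=SJ$.

*A single cycle.* For small $\rho>0$, choose a smooth $\chi:[0,\infty)\to[0,\theta]$ such that
$$\chi=\theta\text{ near }0,\qquad \chi=0\text{ on }[\rho/2,\infty),\qquad |r\chi'(r)|\le\rho.$$
A sufficiently slowly varying function of $\log r$ has these properties. On $\mathbb B_\rho(a)$, define
$$F_\rho(x)=Ja+H_{\chi(\|x-a\|)}(x-a).$$
On $\mathbb B_\rho(a')$, set $F_\rho=S\circ F_\rho\circ\Sigma$. Elsewhere set $F_\rho=J$.

The map $F_\rho$ is smooth. On the first ball,
$$F_\rho(x)=Ja+O(\rho),\qquad \nabla F_\rho(x)=H_{\chi(\|x-a\|)}+O(\rho).$$
For small $\rho$, both balls have distance at least $1/2$ from $Z$, and the zero set of $F_\rho$ is $Z$. By (13) and symmetry, for all $x$ and all $z\in Z$,
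$$
\begin{gathered}
\|F_\rho(x)-\nabla F_\rho(x)(x-z)\|\le(\theta+O(\rho))\|x-z\|,\\
\|\nabla F_\rho(x)^+\|\le1+O(\rho),\qquad \nabla F_\rho(x)e_4=O(\rho).
\end{gathered}\tag{14}
$$

The map $F_\rho$ is affine near $a$ and near $a'$. Near each of these points, the Newton map is therefore the orthogonal projection onto a fixed affine subspace. These projections send $a$ to $a'$ and $a'$ to $a$. As they are non-expansive, they map sufficiently small balls of equal radius about $a$ and $a'$ into each other.

*Accumulating cycles.* For large $j_0$, define
$$G(x)=Jx+\sum_{j\ge j_0}4^{-j}\,(F_{2^{-j}}-J)\big(4^j(x-2^{-j}e_4)\big).$$
The $j$th term is supported in $\mathbb B_{2\cdot4^{-j}}(2^{-j}e_4)$, and these balls are disjoint. On the $j$th ball, $G$ is a translated and rescaled copy of $F_{2^{-j}}$.

Hence $G$ is Lipschitz, is smooth away from $0$, and has zero set $Z$. The bounds (14) are invariant under these translations and rescalings, which gives (3). The rescaled cycles and their neighborhoods give (4).

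On the $j$th ball, $x=2^{-j}e_4+O(4^{-j})$. The last estimate in (14) shows that $\nabla G(x)x=O(4^{-j})$, and also $G(x)$ and $Jx$ are $O(4^{-j})$. Outside the balls $G=J$. Therefore
$$G(x)-Jx=O(\|x\|^2),\qquad G(x)-\nabla G(x)x=O(\|x\|^2),$$
which proves (2).

It remains to check the rank of $\partial^CG(0)$. The left $2\times2$ block of each of its elements is a convex combination of matrices $B_s$ and $SB_sS$, where $B_s$ is the left block of $H_s$ and $0\le s\le\theta$. The symmetric part of $B_s$ has positive diagonal and determinant
$$c^3-\tfrac14s^2(1-c)^2>0,$$
since $c\ge\theta^2>0.6$. All these convex combinations have positive definite symmetric part, so they are invertible. This proves (1).

*One equation.* Repeat the construction in $\mathbb R^2$ with $e_2$ in place of $e_4$ and
$$J=(1,0),\quad a=(1,0),\quad a'=-a,\quad S=-1,\quad \Sigma(t,w)=(-t,w).$$
Use the path $H_s=(1-s,0)$ for $0\le s\le\frac12$. The constant in (13) is now $\frac12$, and $\|H_s^+\|\le2$, so the product tends to $1$. Every element of $\partial^CG(0)$ has first entry at least $\frac12$. $\square$

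When $\min\{n,m-n\}=1$, Theorem 3.5 rules out such cycles below $1$. Nevertheless, the Q-super-linear conclusion still ends at $\theta_*$. The next example uses a Newton differential that is not the derivative.

**Proposition 4.5 (Loss of Q-super-linear Convergence).** For each $\varepsilon>0$ there are a Lipschitz map $G:\mathbb R^2\to\mathbb R$ and a Newton differential such that:

1. Assumption 2.2 holds at $0$ with $M\Omega\le\theta_*+\varepsilon$;
2. $G$ is pointwise Newton differentiable at every zero;
3. some Newton sequences starting arbitrarily near $0$ satisfy $d(x^{k+1})=\theta_*^2\,d(x^k)>0$ infinitely often.

*Proof.* Let $\theta=\theta_*$ and let $\rho>0$ be small. Choose a Lipschitz function $\varphi:\mathbb R\to[\theta^2,1/\theta]$ with
$$\varphi(0)=\theta^2,\qquad \varphi(\theta)=1/\theta,$$
such that $\varphi\ge1$ outside $[-\rho,\rho]$ and $\varphi=1$ outside $[-1,1]$. Put $G(t,w)=t\varphi(w/t)$ and $G(0,w)=0$. Then $G$ is Lipschitz and $\mathcal Z=\{t=0\}$.

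Set $H=(1,0)$ on $\mathcal Z$. Elsewhere, with $\xi=w/t$, set
$$H(t,w)=\begin{cases}(\varphi(\xi)+\theta\xi,\,-\theta),&|\xi|\le\rho,\\ (\varphi(\xi),\,0),&|\xi|>\rho.\end{cases}$$
Then $H(x)x=G(x)$ and $\|H(x)\|\ge1-\rho$. For $z\in\mathcal Z$, the linearization error is $|H(x)z|$. It vanishes if $|\xi|>\rho$, and is at most $\theta\sqrt{1+\rho^2}\,\|x-z\|$ otherwise.

Let $\mu_j=2^{-j^2}$, let $b=(\theta,\theta^2)$, which is a unit vector, and define
$$x^{2j}=\mu_j(1,0),\qquad x^{2j+1}=\mu_j\theta b.$$
The Newton step from $x^{2j}$ is $x^{2j+1}$, and $d(x^{2j+1})=\theta^2d(x^{2j})$. At $x=x^{2j+1}$, redefine
$$H(x)=G(x)\frac{(x-x^{2j+2})^T}{\|x-x^{2j+2}\|^2}.$$
The Newton step from $x^{2j+1}$ is now $x^{2j+2}$. At these points $G(x)=\|x\|$ and $x^{2j+2}=o(\|x\|)$, so $H(x^{2j+1})\to b^T$.

For $x=x^{2j+1}$ and $z\in\mathcal Z$, we have $\|x-z\|\ge\theta\max\{\|x\|,\|z\|\}$. Hence
$$|G(x)-H(x)(x-z)|=|H(x)(z-x^{2j+2})|\le(\theta^2+o(1))\|z\|+o(\|x\|)\le(\theta+o(1))\|x-z\|.$$
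Near $0$, we can therefore take $M=\theta\sqrt{1+\rho^2}$ and $\Omega=(1-\rho)^{-1}$. This proves (1) for small $\rho$.

For $z=0$, the error is $o(\|x\|)$ at the redefined points and zero elsewhere. Near every other zero, $G=t$ and $H=(1,0)$. This proves (2). The tails of $(x^k)$ prove (3). $\square$

## 5 Conclusions and Further Works

When the solution set is a $\mathcal C^1$ manifold of dimension $m-n$, the uniform Newton differentiability required in [9] can be replaced by pointwise Newton differentiability and $M\Omega<\theta_*$. No larger constant works in any dimension $m>n\ge1$. With at least two equations and two degrees of freedom, even local convergence can fail beyond this constant, for the true Jacobian of a strongly semi-smooth map.

Two questions remain open here. Our theorems do not cover corners of the solution set, such as degenerate solutions of complementarity systems, and the sharp constant there may be smaller. Also, the examples in Propositions 4.3 and 4.5 use general Newton differentials. The thresholds for damping, and for Q-super-linear convergence when $\min\{n,m-n\}=1$, may be larger if only Clarke Jacobians are allowed.
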